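# A Short Proof for the Permutation Approach to Goodness-of-fit Testing in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression model can be checked by summing its residuals in the order of the fitted values and comparing this path with paths obtained by permuting the residuals and refitting. Blagus, Peterlin and Stare (2019) justify the procedure by a theorem: under the null hypothesis, the observed path and, for almost all data, the permuted path have the same Gaussian limit. We give a short proof. Both assertions follow from one statement about a randomly permuted fixed vector. The estimated ordering is handled by a maximal inequality over half-spaces, which we prove by splitting at a median and using induction. No entropy bound, Vapnik–Chervonenkis theory or functional central limit theorem is used. The errors need only a finite variance, the covariates may be unbounded, and the equicontinuity assumption of the original theorem is dropped.

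**Keywords:** cumulative residuals, half-spaces, maximal inequality, random permutations, weak convergence

## 1 Introduction

Conclusions drawn from a linear regression depend on the assumed form of the mean, and the residuals are the natural means of checking that form. Consider the model

$$Y_i=\mathbf x_i^T\theta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with fixed covariate vectors $\mathbf x_i\in\mathbb R^p$ that include an intercept, and independent, identically distributed (i.i.d.) errors with mean zero and variance $\sigma^2$. Write $\hat Y_i$ for the least-squares fitted values, $e_i$ for the residuals and $\hat\sigma^2$ for the residual mean square. Blagus et al. (2019) test the hypothesis $H_0$ that (1) holds by means of the process

$$W_n(t)=\frac1{\sqrt{n\hat\sigma^2}}\sum_{i=1}^n e_i\,I(\hat Y_i\le t). \tag{2}$$

To calibrate the test, they add randomly permuted residuals to the fitted values, refit the model and recompute (2). Their main result, Theorem 1, states that this reproduces the limiting null distribution of $W_n$.

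The main obstacle in a proof is that the sum in (2) runs over a set which itself depends on the errors. After permutation, the errors are moreover dependent. Our proof rests on three observations.

1. Permuting i.i.d. errors does not change their law. The observed process can therefore be treated as a permutation process too, and one limit argument suffices.
2. The set $\{i:\hat Y_i\le t\}$ is always cut out of the design by a half-space, and with high probability it differs from a fixed set only inside a thin slab. One maximal inequality then both removes the estimated ordering and gives tightness.
3. Any weighted point set has a bounded list of heavy subsets such that every half-space contains or misses one of them. Deleting such a subset proves the maximal inequality by induction.

### 1.1 Existing approaches

Cumulative sums of residuals were studied by Su and Wei (1991), Stute (1997) and Lin et al. (2002), and their bootstrap by Stute et al. (1998). Antoch and Hušková (2003) permute residuals in change-point regression, where the ordering is given in advance. Limit theorems for permuted sums in a fixed order are classical, as is their use for exchangeable variables (Billingsley, 1968, Section 24). Han (2024) develops the theory of permutation processes by empirical process methods.

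Blagus et al. (2019) base their theorem on the functional central limit theorem of Pollard (1990), one of whose conditions they adopt as an assumption. Their proof is in a separate supplement that we have not seen, so our comparison relies on their main text. Peterlin (2026) obtains related limits in mixed models, with simulated paths that keep the fitted ordering. Those results require smooth weights in place of the indicators, or further conditions on the errors or the design, and they do not cover permutation with refitting.

Several of our ingredients are borrowed. Lemma 1 is a weighted, dual form of the pairing step in the multidimensional search of Megiddo (1984); Yao and Yao (1985) prove a sharper partition theorem of the same kind. The inequality in Lemma 2 is known, and is usually obtained by chaining with the entropy bound of Dudley (1978); see Pollard (1990). Our induction for it is modelled on bisection proofs for ordinary partial sums (Móricz, 1976). Lemma 3 adapts the symmetrization of Vapnik and Chervonenkis (1971). What we contribute is the derivation of Lemma 2 from Lemma 1 and the reduction of the whole theorem to these lemmas.

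## 2 The cumulative sum processes and their asymptotic convergence

This section fixes the notation, defines the two processes and states the assumptions and the theorem. The complete proof is in the Supplementary material, which follows the Discussion.

### 2.1 Notation

Let $\mathbf x$ be the $n\times p$ design matrix with rows $\mathbf x_i^T$. It has full rank, its first column is the vector of ones $\mathbf 1$, and $p$ is fixed. Put

$$\mathbf P=\mathbf x(\mathbf x^T\mathbf x)^{-1}\mathbf x^T,\qquad \mu=\mathbf x\theta,\qquad \hat Y=\mathbf PY,\qquad e=(\mathbf I-\mathbf P)Y.$$

Throughout, $\Pi$ is a uniformly distributed $n\times n$ permutation matrix, independent of the errors. We write $\|\cdot\|$ for the Euclidean norm, and $|A|$ and $\mathbf 1_A$ for the size and the indicator vector of a set $A\subset\{1,\dots,n\}$. Dependence on $n$ is mostly suppressed.

### 2.2 The observed and the permuted process

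For an outcome vector $y\in\mathbb R^n$ define

$$V_y(t)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\big((\mathbf I-\mathbf P)y\big)_i\,I\big((\mathbf Py)_i\le t\big),\qquad t\in[-\infty,\infty].$$

The permuted outcome is $Y^k=\hat Y+\Pi e$. Let $W_n^k$ and $\hat\sigma_k$ be the versions of $W_n$ and $\hat\sigma$ computed from $Y^k$. The two processes of interest are

$$\frac{\hat\sigma}{\sigma}W_n=V_Y,\qquad \frac{\hat\sigma_k}{\sigma}W_n^k=V_{Y^k}.$$

The right-hand sides serve as definitions if a variance estimate vanishes.

### 2.3 Assumptions

We use the following conditions.

- **(B1)** The errors $\epsilon_1,\epsilon_2,\dots$ are i.i.d. with mean zero and variance $0<\sigma^2<\infty$.
- **(B2)** The largest leverage $\lambda_n=\max_i\mathbf P_{ii}$ tends to zero.
- **(B3)** The empirical distribution function of $\mu_1,\dots,\mu_n$ converges pointwise to a continuous distribution function $F$.
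- **(B4)** With $h(t)=\sum_i\mathbf x_i^TI(\mu_i\le t)$, the following limit exists for all $t$ and $s$:

$$K(t,s)=\lim_{n\to\infty}\frac1n\Big(\sum_{i=1}^nI(\mu_i\le t\wedge s)-h(t)(\mathbf x^T\mathbf x)^{-1}h(s)^T\Big). \tag{3}$$

The printed assumptions (A1)–(A4) of Blagus et al. need some interpretation. Taken literally, the second sentence of (A1) forces $\sigma=0$, condition (A2) mentions only a norm, and the sums in (A4) lack a factor $1/n$. We follow the explanation that accompanies them. Thus (A2) says that, for the fixed sequence $\mathbf x_1,\mathbf x_2,\dots$, the matrix $n^{-1}\mathbf x^T\mathbf x$ has a positive definite limit, and (A4) says that $n^{-1}h$ has a continuous limit.

These assumptions imply ours. Condition (B1) is the first sentence of (A1). Convergence of the trace of $n^{-1}\mathbf x^T\mathbf x$ gives $\|\mathbf x_n\|^2=o(n)$. Hence $\max_{i\le n}\|\mathbf x_i\|^2=o(n)$, and (B2) follows. The first coordinate of (A4) gives (B3), where no mass escapes to infinity because $n^{-1}\|\mu\|^2$ is bounded. Together, (A2) and (A4) give (B4), which the original statement presupposes in any case.

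We do not use the second sentence of (A1), the equicontinuity condition (A3), or the part of (A4) that concerns permuted covariates.

### 2.4 Convergence of the processes under the null hypothesis

**Theorem 1.** *Assume $H_0$ and (B1)–(B4). There is a zero mean Gaussian process $G_\infty$ with continuous paths and covariance function (3) such that, in the Skorokhod space $D[-\infty,\infty]$,*

*(a) $\frac{\hat\sigma}{\sigma}W_n$ converges in distribution to $G_\infty$;*

*(b) with probability 1, conditionally on the data, $\frac{\hat\sigma_k}{\sigma}W_n^k$ converges in distribution to $G_\infty$.*

**Remark 1.** The proof shows that, almost surely, $\|e\|^2/n\to\sigma^2$ and $E(\|\mathbf P\Pi e\|^2\mid Y)$ is bounded. Since $(n-p)\hat\sigma_k^2=\|e\|^2-\|\mathbf P\Pi e\|^2$, both variance estimators are consistent. By Slutsky's theorem, (a) and (b) also hold for $W_n$ and $W_n^k$ themselves.

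**Remark 2.** Part (b) remains true when the refitted residuals are ordered by the original fitted values. That process is the process $Z$ in the proof of Proposition 1, where it is shown to be uniformly close to $V_{Y^k}$.

## 3 Discussion

The usual empirical process route to a result like Theorem 1 linearizes the estimator and proves equicontinuity in the coefficient vector and the threshold by entropy bounds. It then needs a conditional version of this for the dependent, permuted summands. Here there is a single limit argument, and its only tightness estimate is a fourth moment bound on finitely many slabs. The estimator is never expanded, since its contribution within a slab is bounded by the Cauchy–Schwarz inequality. The only central limit theorem quoted is one-dimensional.

The price is a poor constant. In Lemma 2 it grows doubly exponentially with $p$, whereas chaining gives polynomial growth. This is harmless for fixed $p$, but makes the argument unsuitable for models of rapidly increasing dimension. We have not considered the behaviour of the tests under alternatives.

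## Supplementary material: Theoretical results

### S1 Classical results used

Besides the strong law of large numbers, we use three facts.

**Khintchine's inequality.** For real $b_i$, independent fair signs and $q\ge2$, we have $\|\sum_i\pm b_i\|_{L^q}\le\sqrt q\,\|b\|$.

**The combinatorial central limit theorem** (Hájek, 1961). For each $n$ let $a,c\in\mathbb R^n$ be nonzero vectors whose coordinates sum to zero, with $\max_i|a_i|/\|a\|\to0$ and $\max_i|c_i|/\|c\|\to0$. Put $\delta_{ij}=\sqrt n\,c_ia_j/(\|c\|\|a\|)$. If $n^{-1}\sum_{i,j}\delta_{ij}^2I(|\delta_{ij}|>\eta)\to0$ for every $\eta>0$, then $c^T\Pi a$, divided by its standard deviation, converges in distribution to $N(0,1)$.

**The tightness criterion** (Billingsley, 1968, Theorems 15.1 and 15.5). Let $V_n$ be random elements of $D[0,1]$ with $V_n(0)=0$ and convergent finite-dimensional distributions. Suppose that for every $\eta>0$,

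$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\Big(\sup_{|s-t|\le\delta}|V_n(s)-V_n(t)|>\eta\Big)=0.$$

Then $V_n$ converges in distribution to a process with continuous paths and the limiting finite-dimensional distributions. We identify $[-\infty,\infty]$ with $[0,1]$ by an increasing homeomorphism.

### S2 A maximal inequality over half-spaces

A *half-space* is a set $\{f\le0\}$ with $f$ affine. Constant $f$ is allowed, so the empty set and the whole space are included. Put $N_0=1$ and $N_d=2N_{d-1}^2$.

**Lemma 1.** *For every finitely supported probability measure $Q$ on $\mathbb R^d$ there is a list of $N_d$ sets, each of measure at least $1/N_d$, such that every half-space contains, or is disjoint from, some set on the list.*

*Proof.* For $d=0$ take the whole space. Let $d\ge1$ and $N=N_{d-1}$. Choose affine coordinates in which distinct atoms of $Q$ have distinct first coordinates, and $0$ is a median of the first coordinate $z_1$. Draw $L$ from $Q(\cdot\mid z_1\le0)$ and, independently, $R$ from $Q(\cdot\mid z_1\ge0)$. Write

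$$L=X+L_1D,\qquad R=X+R_1D,\qquad\text{where } X_1=0,\ D_1=1.$$

If $L_1<R_1$, this holds with $D=(R-L)/(R_1-L_1)$ and $X=L-L_1D$. Otherwise $L=R$, and we take $X=L$ and $D=(1,0,\dots,0)$.

Each of $X$ and $D$ lies in an affine space of dimension $d-1$. Apply the induction hypothesis to the law of $X$, obtaining sets $C_j$. For each $j$ apply it to the law of $D$ given $X\in C_j$, obtaining sets $C_{jl}$. The $N^2$ events $E_{jl}=\{X\in C_j,\ D\in C_{jl}\}$ have probability at least $N^{-2}$. For each event, put on the list the set of values that $L$ takes on it and the set of values that $R$ takes on it. The laws of $L$ and $R$ are at most $2Q$, so these $2N^2$ sets have measure at least $1/(2N^2)$.

Let $f$ be affine with linear part $f_0$. Choose $j$, and then $l$, so that $I(f(X)\le0)$ and $I(f_0(D)\le0)$ are both constant on $E_{jl}$. We have

$$f(L)=f(X)+L_1f_0(D),\qquad f(R)=f(X)+R_1f_0(D),\qquad L_1\le0\le R_1.$$

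If the two constants agree, then $I(f(R)\le0)=I(f(X)\le0)$ throughout $E_{jl}$. If they differ, the same holds with $L$ in place of $R$. In either case $I(f\le0)$ is constant on a listed set. ∎

For $b\in\mathbb R^n$ define the seminorm

$$M(b)=\max_H\Big|\sum_{i:\,\mathbf x_i\in H}b_i\Big|,$$

where $H$ ranges over the half-spaces of $\mathbb R^p$.

**Lemma 2.** *There is a constant $\kappa$, depending only on $p$, with the following property. If the law of a random vector $\xi\in\mathbb R^n$ is unchanged by reversing the sign of any one coordinate, then $E\,M(\xi)^4\le\kappa^4E\|\xi\|^4$.*

*Proof.* By conditioning on the absolute values, we may assume that $\xi_i=\pm b_i$ with $b$ fixed and independent fair signs. Put $N=N_p$. Choose $q\ge4$ so large that $\rho=N^{1/q}(1-1/N)^{1/2}<1$, and let $\kappa=N^{1/q}\sqrt q/(1-\rho)$. We prove $\|M(\xi)\|_{L^q}\le\kappa\|b\|$ by induction on the number of nonzero coordinates of $b$. The case $b=0$ is trivial.

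Apply Lemma 1 to the measure that puts mass $b_i^2/\|b\|^2$ at $\mathbf x_i$, obtaining sets $C_1,\dots,C_N$. Form $b^{(j)}$ and $\xi^{(j)}$ by setting to zero the coordinates with $\mathbf x_i\in C_j$. Then $b^{(j)}$ has fewer nonzero coordinates than $b$, and $\|b^{(j)}\|^2\le(1-1/N)\|b\|^2$. Every half-space contains or misses some $C_j$, so

$$M(\xi)\le\max_{j\le N}\Big\{\Big|\sum_{i:\,\mathbf x_i\in C_j}\xi_i\Big|+M(\xi^{(j)})\Big\}.$$

Bound the $q$th power of the maximum by the sum of the $q$th powers. Khintchine's inequality and the induction hypothesis then give

$$\|M(\xi)\|_{L^q}\le N^{1/q}\big(\sqrt q+\kappa(1-1/N)^{1/2}\big)\|b\|=\kappa\|b\|.\qquad∎$$

**Lemma 3.** *Let $u=\Pi a$, where $a\in\mathbb R^n$ is fixed and $\sum_ia_i=0$. Let $S$ be a fixed set of at most $n/2$ indices, and let $u_S$ be $u$ with the coordinates outside $S$ set to zero. Then*

$$E\,M(u_S)^4\le(4\kappa)^4\Big(\sum_ia_i^4+\frac{|S|^2}{n^2}\|a\|^4\Big).$$

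*Proof.* Give each $i\in S$ its own partner $i'\notin S$. Put $\xi_i=u_i-u_{i'}$ for $i\in S$, and $\xi_i=0$ otherwise. Exchanging $u_i$ and $u_{i'}$ preserves the law of $u$ and reverses the sign of $\xi_i$ alone. Lemma 2 and Minkowski's inequality therefore give $E\,M(\xi)^4\le(2\kappa)^4E\|u_S\|^4$.

Since the coordinates of $u$ sum to zero,

$$v:=E(\xi\mid u_S)=u_S+\gamma\mathbf 1_S,\qquad\text{where }\gamma=\frac1{n-|S|}\sum_{i\in S}u_i.$$

The coordinates of $v$ sum to $n\gamma$, so $M(v)\ge n|\gamma|\ge M(\gamma\mathbf 1_S)$. Hence $M(u_S)\le2M(v)$, and Jensen's inequality gives $E\,M(u_S)^4\le2^4E\,M(\xi)^4$. Finally,

$$E\|u_S\|^4=\frac{|S|}n\sum_ia_i^4+\frac{|S|(|S|-1)}{n(n-1)}\sum_{i\ne j}a_i^2a_j^2\le\sum_ia_i^4+\frac{|S|^2}{n^2}\|a\|^4.\qquad∎$$

### S3 Permuting a fixed vector

**Proposition 1.** *Assume (B2)–(B4). For each $n$ let $\nu$ and $a$ be nonrandom vectors in $\mathbb R^n$ such that*

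*(i) $\nu$ lies in the column space of $\mathbf x$, and $\|\nu-\mu\|^2=o(n)$;*

*(ii) $\sum_ia_i=0$ and $\|a\|^2/n\to\sigma^2$;*

*(iii) $\lim_{\ell\to\infty}\limsup_n n^{-1}\sum_ia_i^2I(|a_i|>\ell)=0$.*

*Then $V_{\nu+\Pi a}$ converges in distribution in $D[-\infty,\infty]$ to a zero mean Gaussian process with continuous paths and covariance function $K$.*

*Proof.* Put $u=\Pi a$ and

$$U(A)=\frac{\mathbf 1_A^T(\mathbf I-\mathbf P)u}{\sigma\sqrt n},\qquad A_t=\{i:\nu_i+(\mathbf Pu)_i\le t\},\qquad B_t=\{i:\nu_i\le t\}.$$

The process in question is $V(t)=U(A_t)$. We compare it with $Z(t)=U(B_t)$, whose ordering is not random.

We first record three elementary facts. By (iii), $\max_ia_i^2=o(n)$, and so $\sum_ia_i^4=o(n^2)$. By (ii), $Eu=0$ and

$$Euu^T=\frac{\|a\|^2}{n-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^T}n\Big),\qquad\text{so that}\qquad E\|\mathbf Pu\|^2\to(p-1)\sigma^2. \tag{4}$$

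The $i$th row of $\mathbf P$ has squared norm $\mathbf P_{ii}$, so for every vector $w$,

$$\max_i|(\mathbf Pw)_i|\le\sqrt{\lambda_n}\,\|\mathbf Pw\|. \tag{5}$$

*Step 1: finite-dimensional distributions of $Z$.* For any $\delta>0$, the sets $B_t$ and $B_t^0=\{i:\mu_i\le t\}$ differ in at most

$$|\{i:|\mu_i-t|\le\delta\}|+\|\nu-\mu\|^2/\delta^2$$

indices. By (B3) and (i), they therefore differ in $o(n)$ indices. The expression in parentheses in (3) equals $\mathbf 1_{B_t^0}^T(\mathbf I-\mathbf P)\mathbf 1_{B_s^0}$, and $\mathbf I-\mathbf P$ is a contraction. Hence

$$|B_t|/n\to F(t),\qquad n^{-1}\mathbf 1_{B_t}^T(\mathbf I-\mathbf P)\mathbf 1_{B_s}\to K(t,s). \tag{6}$$

A linear combination $\sum_l\alpha_lZ(s_l)$ equals $c^Tu/\sigma$, where $c=n^{-1/2}(\mathbf I-\mathbf P)w$ and $w=\sum_l\alpha_l\mathbf 1_{B_{s_l}}$. The coordinates of $c$ sum to zero. Those of $w$ are bounded, so $\max_i|c_i|\to0$ by (5) and (B2). By (4) and (6), both $\|c\|^2$ and the variance of $c^Tu/\sigma$ tend to

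$$\tau^2=\sum_{l,l'}\alpha_l\alpha_{l'}K(s_l,s_{l'}).$$

If $\tau=0$, the combination tends to zero in probability. If $\tau>0$, then in the combinatorial central limit theorem $|\delta_{ij}|>\eta$ forces

$$|a_j|>\ell_n:=\frac{\eta\|c\|\|a\|}{\sqrt n\max_i|c_i|}\to\infty.$$

The sum in its hypothesis is thus at most $\|a\|^{-2}\sum_ja_j^2I(|a_j|>\ell_n)$, which tends to zero by (iii). So the combination converges to $N(0,\tau^2)$. By the Cramér–Wold device, the finite-dimensional distributions of $Z$ have zero mean Gaussian limits with covariance $K$.

*Step 2: one estimate for the ordering and the oscillation.* Fix $m\ge7$. Choose $t_j$ with $F(t_j)=j/m$ for $0<j<m$. Put $t_j=-\infty$ for $j\le0$ and $t_j=\infty$ for $j\ge m$. Define the slabs

$$S_j=B_{t_{j+2}}\setminus B_{t_{j-1}},\qquad 0\le j<m.$$

By (6), $\limsup_n|S_j|/n\le3/m<1/2$. Let $\mathcal E$ be the event that $\max_i|(\mathbf Pu)_i|$ is smaller than every gap between $t_1,\dots,t_{m-1}$. By (4), (5) and (B2), $\Pr(\mathcal E)\to1$.

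Suppose that $\mathcal E$ occurs and $t\in[t_j,t_{j+1}]$. Let $A$ be either $A_t$ or $B_t$. Then $B_{t_{j-1}}\subset A\subset B_{t_{j+2}}$, so $U(A)-U(B_{t_{j-1}})=U(A\cap S_j)$. Moreover $A=\{i:\mathbf x_i\in H\}$ for some half-space $H$, because $\nu$ and $\mathbf Pu$ lie in the column space of $\mathbf x$. The sum of $u_i$ over $A\cap S_j$ is therefore at most $M(u_{S_j})$ in absolute value. Applying the Cauchy–Schwarz inequality to the sum of $(\mathbf Pu)_i$, we obtain

$$|U(A)-U(B_{t_{j-1}})|\le\Delta:=\frac1{\sigma\sqrt n}\max_{0\le l<m}\Big\{M(u_{S_l})+\sqrt{|S_l|}\,\|\mathbf Pu\|\Big\}. \tag{7}$$

By Lemma 3,

$$\limsup_n\frac{E\max_lM(u_{S_l})^4}{\sigma^4n^2}\le m\,(4\kappa)^4\Big(\frac3m\Big)^2.$$

Together with (4), this gives

$$\limsup_nE\Delta\le4\kappa\Big(\frac9m\Big)^{1/4}+\Big(\frac{3p}m\Big)^{1/2}, \tag{8}$$

and the right-hand side tends to zero as $m\to\infty$.

*Step 3: conclusion.* On $\mathcal E$, inequality (7) has two consequences. First, $\sup_t|V(t)-Z(t)|\le2\Delta$. Letting $n\to\infty$ and then $m\to\infty$ in (8), we see that this supremum tends to zero in probability. So $V$ has the finite-dimensional limits found in Step 1.

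Second, $V$ oscillates by at most $2\Delta$ on each cell $[t_j,t_{j+1}]$. On the scale $[0,1]$, let $\delta$ be smaller than the length of every cell. Points at distance at most $\delta$ lie in the same or in adjacent cells, so $\sup_{|s-t|\le\delta}|V(s)-V(t)|\le4\Delta$. Since $V(-\infty)=0$, the bound (8) and Markov's inequality verify the tightness criterion. ∎

### S4 Proof of Theorem 1

We first show that

$$\|\mathbf P\epsilon\|^2=o(n)\quad\text{almost surely.} \tag{9}$$

Fix an integer $\ell$. Let $\epsilon_i'$ be $\epsilon_iI(|\epsilon_i|\le\ell)$ minus its mean, and put $\epsilon''=\epsilon-\epsilon'$. For a unit vector $v$, expanding the fourth power gives $E(v^T\epsilon')^4\le3(2\ell)^4$. Taking an orthonormal basis of the column space, we get $E\|\mathbf P\epsilon'\|^4\le3p^2(2\ell)^4$ for every $n$. Thus $\sum_nn^{-2}\|\mathbf P\epsilon'\|^4$ has finite mean, and $\|\mathbf P\epsilon'\|^2=o(n)$ almost surely. By the strong law, almost surely,

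$$\limsup_n n^{-1}\|\mathbf P\epsilon''\|^2\le\lim_n n^{-1}\|\epsilon''\|^2\le E\,\epsilon_1^2I(|\epsilon_1|>\ell).$$

Letting $\ell\to\infty$ proves (9).

Now fix an error sequence for which (9) holds, and for which the strong law holds for $\epsilon_i^2I(|\epsilon_i|>\ell)$ with every integer $\ell\ge0$. Almost every sequence qualifies. Let $r$ be either $\mathbf P\epsilon$ or $\bar\epsilon\mathbf 1$, where $\bar\epsilon=n^{-1}\sum_i\epsilon_i$, and put

$$\nu=\mu+r,\qquad a=\epsilon-r.$$

In both cases $r$ lies in the column space, $\sum_ir_i=\sum_i\epsilon_i$, and $\|r\|^2\le\|\mathbf P\epsilon\|^2=o(n)$. This gives conditions (i) and (ii) of Proposition 1. Condition (iii) follows from

$$a_i^2I(|a_i|>2\ell)\le4\epsilon_i^2I(|\epsilon_i|>\ell)+4r_i^2.$$

So Proposition 1 applies to both choices of $r$. The limit is the same in both cases, and we call it $G_\infty$.

For $r=\mathbf P\epsilon$ we have $\nu=\hat Y$ and $a=e$, so $\nu+\Pi a=Y^k$. This proves (b).

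For $r=\bar\epsilon\mathbf 1$ we have $\nu+\Pi a=\mu+\Pi\epsilon$. Unconditionally, this vector has the same law as $Y$. Hence, for every bounded continuous function $g$ on $D[-\infty,\infty]$, dominated convergence gives

$$E\,g(V_Y)=E\,E\big(g(V_{\mu+\Pi\epsilon})\mid\epsilon\big)\to E\,g(G_\infty).$$

This proves (a). ∎
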